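# The Complexity of Finite-Horizon Markov Decision Processes under Arbitrary Recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recall pattern specifies, for each step of a partially-observable Markov decision process (MDP), which observations the action may depend on. Time-dependent and history-dependent policies are two examples. Sliding windows and teams of agents who share some observations are others. For every class of patterns, we determine whether the existence of a policy with performance $>0$ can be decided in polynomial space. The answer depends on one efficiently computable parameter, the *width*. Bounded width puts the problem in PSPACE. Unbounded width puts it outside PSPACE, unless $\mathrm{NP}\subseteq\mathrm{SPACE}(n^c)$ for a fixed $c$. Polynomially growing width makes it NEXP-complete. For an agent that never regains what it has forgotten, polynomially growing width also excludes constant-factor approximation of the maximal performance in polynomial time, without any unproven assumption. All MDPs are given by explicit tables.

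**Topics:** computational complexity, planning under uncertainty, information structures.

## 1 Introduction

In a partially-observable Markov decision process (MDP), an agent steers a random system whose state it cannot see. At each step it receives an observation, takes an action, and earns a reward. The difficulty of maximizing the expected total reward depends on which of the past observations each action may use.

Goldsmith, Lusena and Mundhenk [9] studied this trade-off for stationary, time-dependent and history-dependent policies, building on Papadimitriou and Tsitsiklis [15] (see also [13]). Suppose the MDP is given by tables and the horizon is polynomial. Deciding whether some policy has positive performance is then NP-complete if the agent sees the time and the current observation, and PSPACE-complete if it sees the whole history. In their classification, exponential classes appear only for succinctly represented MDPs.

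Between these two extremes lie all other ways of making some past observations available and withholding the rest. We call them *recall patterns*. Control theory has studied them under the name of information patterns since Witsenhausen [21]. They include

- an agent that keeps a window of the most recent observations,
- an agent that keeps observations on a stack and discards the newest first,
- several agents, each of whom sees only its own observations,
- several agents who pass on observations with delays, or in one direction only.

Individual patterns have been analysed before. Bernstein et al. [5] proved NEXP-completeness for two agents who share nothing, a phenomenon that goes back to the games of Peterson and Reif [17]. Nayyar et al. [14] gave a dynamic program for agents who share part of their history. Peralez et al. [16] showed that hierarchical sharing speeds up the single steps of dynamic programming. Altabaa and Yang [1] bounded the sample complexity of learning for general information structures. To our knowledge, no earlier result characterizes the patterns for which planning stays in PSPACE.

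We give such a characterization. Regard each observation as a channel joining the decisions that see it, and the hidden state as a channel joining consecutive decisions. A pattern has *width* at most $w$ if every group of two or more decisions can be split by cutting at most $w$ channels, where observations seen by the whole group may be cut for free. Classes of bounded width are in PSPACE. No other class is, unless all of NP fits into one fixed polynomial amount of space. If the width grows polynomially, the problem is NEXP-complete. The form of this statement follows Grohe's classification of homomorphism problems by treewidth [10].

Thus discarding the newest observation first leaves the problem in PSPACE, while discarding the oldest first makes it NEXP-complete. The problem for a fixed team is PSPACE-complete if every observation reaches every agent after a fixed delay, and NEXP-complete otherwise. The hard case includes two agents of whom one sees everything the other sees.

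The algorithm combines conditioning on common information [14] with recursive conditioning [7] and with the way separators are kept small in [20]. For the converse we prove that every pattern of large width contains one of two configurations, a *link* or a *hat puzzle*. Each configuration can encode exponentially large tilings. The use of tilings, and of agents who repeat their observations to a process too small to store them, comes from [5].

We also consider approximation. The nonapproximability results of [9, 12] for MDPs given by tables rest on assumptions such as $\mathrm P\ne\mathrm{NP}$, whereas ours are unconditional. They use the fingerprint technique of Lipton [11] and Condon [6]. Hardness of approximation for agents who share nothing was reported in [18].

The table lists the results. Section 2 has the definitions, Section 3 the algorithm, Section 4 the lower bounds, and Section 5 the results on approximation. We do not classify approximation for all patterns.

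| patterns | width | complexity | theorem |
|---|---|---|---|
| any class | bounded | in PSPACE | 3.1 |
| any class | unbounded | not in PSPACE, unless $\mathrm{NP}\subseteq\mathrm{SPACE}(n^c)$ | 4.3 |
| any class | polynomially growing | NEXP-complete | 4.4 |
| stacks | $\le 2$ | PSPACE-complete | 3.2 |
| team with delays $\le d$ | $\le d+1$ | PSPACE-complete | 3.2 |
| any forgetful class, e.g. windows | polynomially growing | NEXP-complete, nonapproximable | 5.2 |
| team with an infinite delay | | NEXP-complete, nonapproximable | 5.3 |

## 2 Definitions and Preliminaries

Background on complexity classes, including Savitch's theorem and the hierarchy theorems, can be found in [2]. We write $[n]=\{1,\dots,n\}$.

### 2.1 Markov Decision Processes

As in [9], observations are deterministic. An MDP is a tuple $M=(\mathcal S,\sigma_1,\mathcal A,\mathcal O,p,o,r)$ consisting of

- finite sets $\mathcal S$, $\mathcal A$, $\mathcal O$ of states, actions and observations, with initial state $\sigma_1$,
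- transition probabilities $p(\sigma,a,\sigma')$,
- an observation function $o:\mathcal S\to\mathcal O$,
- rewards $r(\sigma,a)$.

All functions are given by tables, and all numbers are rationals written in binary. The length of this encoding is $|M|$. At time $t$ the process is in state $\sigma_t$ and shows $x_t=o(\sigma_t)$. The action $a_t$ earns $r(\sigma_t,a_t)$, and $\sigma_{t+1}$ is drawn from $p(\sigma_t,a_t,\cdot)$.

### 2.2 Policies and Performances

A *recall pattern* with horizon $H\ge2$ is a sequence $R=(R_1,\dots,R_H)$ of sets with $t\in R_t\subseteq[t]$. An *$R$-policy* $\pi$ consists of rules $\pi_t:\mathcal O^{R_t}\to\mathcal A$, and it takes the action $a_t=\pi_t(x|_{R_t})$. As in [9], policies read observations only. The *performance* of $\pi$ is the expectation of $\sum_{t\le H}r(\sigma_t,a_t)$.

Time-dependent policies have $R_t=\{t\}$, and history-dependent policies have $R_t=[t]$. A pattern is *forgetful* if $R_{t+1}\subseteq R_t\cup\{t+1\}$ for all $t$. Equivalently, each set
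$$e_i=\{t: i\in R_t\}$$
is an interval. A forgetful pattern is a *stack* if any two of these intervals are nested or disjoint. The *window of length $\ell$* has $R_t=\{i\in[t]: i>t-\ell\}$.

A *team* consists of agents $1,\dots,g$, who move in this cyclic order, and of delays $d(j,j')\in\mathbb N\cup\{\infty\}$ with $d(j,j)=0$. If agent $j$ moves at time $i$ and agent $j'$ moves at time $t\ge i$, then $i\in R_t$ if and only if $t-i\ge d(j,j')$. A team defines a class with one pattern for each horizon.

### 2.3 Width

The hypergraph of $R$ has vertex set $[H]$. Its edges are the *observation edges* $e_1,\dots,e_H$ and the *state edges* $\{t,t+1\}$ for $t<H$. These count as different edges even if some are equal as sets. We identify the index $i$ with the edge $e_i$.

For $X\subseteq[H]$, let $\partial X$ be the set of edges that meet both $X$ and its complement. For a set $Z$ of observation edges, put
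$$f_Z(X)=|\partial X\setminus Z|.$$
This cut function is unchanged by complementing $X$, and it is submodular:
$$f_Z(X\cup Y)+f_Z(X\cap Y)\le f_Z(X)+f_Z(Y).$$

We say that $X$ *splits* $F$ if $F\cap X$ and $F\setminus X$ are both nonempty. Define
$$K(F)=\bigcap_{t\in F}R_t,\qquad \operatorname{cost}(F)=\min_{X\text{ splits }F}f_{K(F)}(X),\qquad w(R)=\max_{|F|\ge2}\operatorname{cost}(F).$$
The number $w(R)$ is the *width* of $R$.

The width, and a set $F$ attaining it, can be found in polynomial time. Start with $F=[H]$. Find a cheapest $X$ splitting $F$ by minimum-cut computations, and continue with $F\cap X$ and $F\setminus X$ until only singletons remain. This examines $H-1$ sets. Every $F'$ with $|F'|\ge 2$ lies in an examined set $F$ whose chosen $X$ splits $F'$. Since $K(F')\supseteq K(F)$, we have $\operatorname{cost}(F')\le\operatorname{cost}(F)$.

A *path* is an alternating sequence of distinct vertices and distinct edges in which each edge contains the two vertices next to it. By Menger's theorem, the maximal number of edge-disjoint paths from $s$ to $t$ avoiding $Z$ is the minimum of $f_Z(X)$ over all $X$ splitting $\{s,t\}$.

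### 2.4 Decision problems

Let $\mathcal C$ be any class of recall patterns. The problem $\mathrm{MDPP}(\mathcal C)$ is: given an MDP $M$ and a pattern $R$, promised to lie in $\mathcal C$, is there an $R$-policy with performance $>0$? The sets $R_t$ are listed explicitly. All MDPs built in Sections 4 and 5 have at least $H$ states, so their horizon is bounded by $|\mathcal S|$ as in [9].

The class $\mathcal C$ has *polynomially growing width* if a pattern in $\mathcal C$ of width at least $n$ can be constructed in time polynomial in $n$.

## 3 Patterns of bounded width

Small width does not mean that the hypergraph has small separators. The history-dependent pattern has width 1, although many edges cross its middle. Separators become small only after commonly known observations have been fixed, and further observations become commonly known only after a separation. The algorithm alternates between these two operations.

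**Theorem 3.1** *Whether $M$ has an $R$-policy with performance $>0$ can be decided in space $(|M|+H)^{O(1)}\cdot D^{4w(R)}$, where $D=\max(|\mathcal S|+1,|\mathcal O|)$. In particular, $\mathrm{MDPP}(\mathcal C)$ is in* PSPACE *whenever $\mathcal C$ has bounded width.*

**Proof** Let $w=w(R)$. We first write the performance as a sum of products, with one variable for each edge.

The edge $e_i$ carries the variable $x_i\in\mathcal O$. The edge $\{t-1,t\}$ carries $z_t\in\mathcal S\cup\{\bot\}$. Put $z_1=\sigma_1$ and $z_{H+1}=\bot$, fix some $o^*\in\mathcal O$, and let
$$\varphi(z,x,a,z')=\begin{cases}p(z,a,z'),&\text{if } z,z'\in\mathcal S,\ x=o(z)\\ r(z,a),&\text{if } z\in\mathcal S,\ z'=\bot,\ x=o(z)\\ 1,&\text{if } z=z'=\bot,\ x=o^*\\ 0,&\text{otherwise.}\end{cases}$$
The performance of $\pi$ equals
$$\sum_{x,z}\ \prod_{t=1}^H\varphi\big(z_t,x_t,\pi_t(x|_{R_t}),z_{t+1}\big).\tag{1}$$
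Indeed, the terms in which $z_{\tau+1}$ is the first $\bot$ add up to the expected reward at time $\tau$. The factor for time $t$ depends only on variables of edges containing $t$. Multiplying $\varphi$ by a common denominator makes its values integers and preserves the sign of (1).

A *task* consists of

- a set $Z$ of observation edges, with values $\zeta$ for their variables,
- a set $W\subseteq[H]$, partitioned into a nonempty set $F$ of *open* times and any number of *blocks*,
- for each block $U$, a *centre* in $U$ and an integer table indexed by the values of the variables in $\partial U\setminus Z$.

Every task must satisfy three conditions.

1. $Z\subseteq K(F)$.
2. $f_Z(W)\le2w$, and $f_Z(U)\le 2w$ for each block $U$.
3. If $P$ is a subset of a block $U$ and contains its centre, then $f_Z(P)\ge f_Z(U)$.

Choose rules $\pi_t$ for the open times, and fix the variables in $Z$ to $\zeta$. Multiply the factors of the open times with the tables of the blocks. Then sum over the variables of those edges outside $Z$ that are contained in $W$ but in no single block. The result is a table indexed by the values on $\partial W\setminus Z$. We call it an *outcome* of the task.

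The initial task has $Z=\emptyset$ and $W=F=[H]$. Its outcomes are exactly the numbers (1).

**Claim 1** *Let $X\subseteq[H]$. Obtain $X'$ by adding every block whose centre is in $X$ and removing every other block. Then $f_Z(X')\le f_Z(X)$.*

Treat the blocks one at a time. If the centre of $U$ is in $X$, then submodularity and condition 3 give
$$f_Z(X\cup U)\le f_Z(X)+f_Z(U)-f_Z(X\cap U)\le f_Z(X).$$
Otherwise, apply the same argument to the complement of $X$. □

**Claim 2** *Suppose $|F|\ge2$ and $Z=K(F)$. Then there are a set $U\subseteq W$ and a time $s\in F\cap U$ such that $U$ splits $F$, $U$ splits no block, $f_Z(U)\le2w$, and $f_Z(P)\ge f_Z(U)$ whenever $s\in P\subseteq U$.*

By the definition of width, some $X$ with $f_Z(X)\le w$ splits $F$. By Claim 1 we may assume that it splits no block. Let $Y_1=W\cap X$ and $Y_2=W\setminus X$.

An edge that meets both $Y_1$ and $Y_2$ lies in $\partial X$. Any other edge of $\partial Y_1$ or $\partial Y_2$ lies in $\partial W$ and in only one of $\partial Y_1,\partial Y_2$. Hence
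$$f_Z(Y_1)+f_Z(Y_2)\le2f_Z(X)+f_Z(W)\le4w.$$
Let $Y$ be one of $Y_1,Y_2$ with $f_Z(Y)\le 2w$, and pick $s\in F\cap Y$. Let $U$ minimize $f_Z$ among the sets with $s\in U\subseteq Y$. Since $Y$ splits no block, Claim 1 turns $U$ into a minimizer that splits no block either. This set has all the stated properties. □

The following nondeterministic procedure returns exactly the outcomes of its task.

```
Solve(task)
  if there is an i in K(F) \ Z then                          (* branch *)
    for all b in O do
      T_b := Solve(task with i added to Z and x_i = b)
    if e_i is contained in W then return the sum of the T_b
    else return the table whose restriction to x_i = b is T_b
  else if F = {t} then                                       (* act *)
    guess a in A
    return the outcome in which the action at time t is a
  else                                                       (* split *)
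    find U and s as in Claim 2
    T := Solve(task restricted to U)
    return Solve(task in which U is one block, with centre s and table T)
```

We check that each recursive call is a task, and prove correctness by induction on the recursion.

*Branch.* The block tables are restricted to $x_i=b$. Conditions 1 and 2 are clearly preserved. The edge $e_i$ contains an open time, so for each block $U$ it either misses $U$ or lies in $\partial U$. In the first case nothing changes for subsets of $U$. In the second case $f_Z(U)$ drops by one and each $f_Z(P)$ drops by at most one. So condition 3 is preserved too.

Every open time sees $x_i$. Different values of $b$ therefore involve disjoint parts of the rules $\pi_t$, $t\in F$, and the outcomes $T_b$ can be chosen independently.

*Act.* Here $Z=R_t$, so only the single value $\pi_t(\zeta)$ matters.

*Split.* Both calls are tasks by Claim 2. The variables summed in the first call belong to edges inside $U$, and so they occur in no factor or table outside $U$. The two calls choose rules for disjoint sets of times. Correctness follows from the distributive law.

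Each recursive call enlarges $Z$ or shrinks $F$, so the depth is at most $2H$. Each level stores $O(H)$ tables with at most $D^{2w}$ entries each. An entry is a sum of at most $D^{2H}$ products of at most $H$ values of $\varphi$, so it has polynomial length. The sum in the act step is evaluated term by term, and $U$ is found by exhaustive search. Both need only polynomial additional space.

We accept if the initial task returns a positive number. This uses nondeterministic space $(|M|+H)^{O(1)}D^{2w}$, and Savitch's theorem completes the proof. ■

**Theorem 3.2** *The problem is* PSPACE*-complete for the class of stacks, and for every team whose delays are all finite.*

**Proof** Consider a stack, a set $F$ with $|F|\ge 2$, and $s\in F$. Let $X$ be the largest observation edge that contains $s$ but not all of $F$. If there is none, let $X=\{s\}$. Then $X$ is an interval and splits $F$. An observation edge in $\partial X$ properly contains $X$, so it contains $F$ and belongs to $K(F)$. Hence the width is at most 2.

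Now consider a team with delays at most $d$. Let $s=\min F$ and $X=[s]$. The set $\partial X$ contains one state edge, and otherwise only edges $e_i$ with $i\le s$. Those with $i\le s-d$ belong to $K(F)$. Hence the width is at most $d+1$.

Hardness follows from the history-dependent case [9, Theorem 4.12; 15]. That pattern is a stack. A team simulates it if the process idles and shows a constant observation during the moves of all agents but the first. ■

## 4 Patterns of unbounded width

### 4.1 Links and hat puzzles

A *link of order $k$* consists of two times $s\ne t$ and $k$ edge-disjoint paths from $s$ to $t$ that use no edge of $R_s\cap R_t$.

A *hat puzzle of order $k$* consists of observations $i_1,\dots,i_k$ and times $t_1,\dots,t_k$ such that $i_j\in R_{t_l}$ if and only if $j\neq l$. Each player sees every hat except its own.

**Theorem 4.1** *Let $k\ge1$. If $w(R)>2k^2$, then $R$ contains a link or a hat puzzle of order $k+1$, and one can be found in polynomial time.*

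**Proof** Find $F$ with $\operatorname{cost}(F)>2k^2$, and let $Z=K(F)$. Choose distinct $s,t\in F$ for which $C=R_s\cap R_t$ has the fewest elements. Compute a largest link between $s$ and $t$ by network flow. We are done if its order exceeds $k$, so suppose it does not.

By Menger's theorem, some $X$ splitting $\{s,t\}$ has $f_C(X)\le k$. Thus $\operatorname{cost}(F)\le k+|C\setminus Z|$, and
$$|C\setminus Z|>k(2k-1).$$

Let $u\in F\setminus\{s,t\}$. The choice of $s$ and $t$ gives $|R_u\cap R_s|\ge|C|$. Therefore
$$|(R_u\cap R_s)\setminus C|\ \ge\ |C|-|R_u\cap C|\ =\ |C\setminus R_u|.$$
The same bound holds for $(R_u\cap R_t)\setminus C$, and these two sets are disjoint. Pairing their elements gives $|C\setminus R_u|$ edge-disjoint paths from $s$ through $u$ to $t$ that avoid $C$. Hence $|C\setminus R_u|\le k$. This also holds for $u\in\{s,t\}$.

For each $i\in C\setminus Z$, choose $u(i)\in F$ with $i\notin R_{u(i)}$. Form a graph on $C\setminus Z$ by joining each $i$ to the at most $k-1$ other elements missing from $R_{u(i)}$. Every subgraph has average degree at most $2k-2$.

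Repeatedly select a vertex of least degree and delete it together with its neighbours. This yields an independent set of size at least $|C\setminus Z|/(2k-1)>k$. Its elements $i$, with the times $u(i)$, form a hat puzzle. ■

### 4.2 Lower bounds

The next theorem shows that either configuration of order $k$ can simulate $q^{\Omega(k)}$ nondeterministic steps, where $q$ is the number of observations. It is essential that the exponent of the reduction does not depend on $k$.

**Theorem 4.2** *There is an absolute constant $c$ with the following property. Let $L$ be accepted by a nondeterministic one-tape machine in time $T(n)$. Suppose we are given an input $I$ of length $n\ge 1$, integers $q\ge2$ and $m$ with $(2q-1)^m>\max(T(n),n)$, and a pattern $R$ together with a link or a hat puzzle of order $4m+5$. Then in time $O((n+q+H)^c)$ we can construct an MDP with $q$ observations that has an $R$-policy with performance $>0$ if and only if $I\in L$. The implied constant depends only on the machine.*

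**Proof** Let $\mathcal O=\{0,\dots,q-1\}$, $N=(2q-1)^m$ and $k=4m$. In this proof, *small* means polynomial in $n+q+H$ with an absolute exponent. Note that $k\le H$.

We use the standard encoding of computations by tilings [8], in which successive rows describe successive configurations. It provides a finite set $\Theta$ of square tiles with coloured sides, depending only on the machine, and colours $b_0,\dots,b_n$ that spell the initial configuration on $I$. We have $I\in L$ if and only if the $N\times N$ square can be tiled so that adjacent sides match and the following *border conditions* hold. The left and right borders are white, and the bottom of column $j$ has colour $b_{\min(j,n)}$ for $0\le j<N$.

A *trace* of a policy $\pi$ is a sequence $(x_1,a_1),\dots,(x_H,a_H)$ with $x_1=0$, arbitrary $x_2,\dots,x_H\in\mathcal O$, and $a_t=\pi_t(x|_{R_t})$. A *test* is a nondeterministic finite automaton reading such sequences. The policy *passes* the test if none of its traces is accepted.

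**Claim 3** *From a small test over a small action set, one can construct a small MDP in which exactly the policies that pass have performance $>0$.*

Let the test have $Q$ states. We may assume that it has one initial state and can always move. A state of the MDP consists of the time, the current observation and a state of the test. Each transition before time $H$ chooses a move of the test uniformly at random and, independently, a uniform next observation.

Rewards are given only at time $H$. The reward is $-(qQ)^H$ if the test can accept with its last move, and 1 otherwise. A policy that passes has performance 1. Any other policy is penalized with probability at least $(qQ)^{-(H-1)}$, so its performance is negative. □

It remains to construct a small test that can be passed if and only if a tiling exists. We first choose names for the cells.

**Claim 4** *The cells of the square can be given distinct names in $\mathcal O^k$ with these properties.*

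*(a) The names of adjacent cells differ in exactly one position.*

*(b) No three names agree outside one position.*

*(c) A small deterministic automaton, reading a word from left to right, decides whether it is a name. If so, it determines the border conditions at that cell and, for each neighbour, the position in which the neighbour's name differs and the entry it has there.*

We use a reflected Gray code in base $B=2q-1$. Let $j<N$ have digits $j_1,\dots,j_m$, the most significant first. Put $d_i=j_i$ if $d_1+\dots+d_{i-1}$ is even, and $d_i=B-1-j_i$ otherwise. Encode $j$ by writing each $d_i$ as the pair $\lfloor d_i/2\rfloor,\lceil d_i/2\rceil$. The name of a cell is the code of its column followed by the code of its row.

When $j$ increases by one, let $i$ be the last index with $j_i<B-1$. Then $d_i$ changes by one, which changes exactly one entry of its pair. Each later digit of $j$ goes from $B-1$ to 0 while the preceding parity flips, so the later $d$'s stay the same. This proves (a).

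Either entry of a pair leaves at most two possibilities for $d_i$, which proves (b).

For (c), the automaton checks each pair and recovers $j_i$ using one parity bit. It keeps the value of the digits read so far, truncated at $n$. It also keeps the last index with $j_i<B-1$ and the last index with $j_i>0$, each with the corresponding change of the code. □

**Claim 5** *A suitable test exists if $R$ has a hat puzzle of order $k+5$.*

Keep $k$ of its observations, $1<i_1<\dots<i_k$, with their times $t_1,\dots,t_k$. Write $v=(x_{i_1},\dots,x_{i_k})$. The actions are the colours.

Suppose $v$ names a cell. To the side facing a neighbour, assign the colour $a_{t_l}$, where $l$ is the position in which that neighbour's name differs from $v$. The test accepts if all observations outside the puzzle are 0, the word $v$ is a name, and no tile has the assigned colours and meets the border conditions at this cell. It guesses the at most four positions and colours in advance and verifies them while reading. By Claim 4(c) it is small.

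When the other observations are 0, the action $a_{t_l}$ depends only on the entries of $v$ outside position $l$. Two adjacent cells therefore assign the same colour to their common side. So a policy that passes yields a tiling.

Conversely, suppose a tiling exists. By Claim 4(b), the entries seen at time $t_l$ are shared by at most one pair of adjacent cells. Let $\pi_{t_l}$ output the colour of their common side. This policy passes. □

**Claim 6** *A suitable test exists if $R$ has a link of order $k+5$.*

Let the link join $s$ and $t$. Shorten each path so that only its first edge contains $s$ and only its last edge contains $t$. Discard the at most five paths that use $e_1$ or a state edge containing $s$ or $t$. Keep $k$ of the others and call them *wires*.

Each wire begins with an observation in $R_s\setminus R_t$ and ends with an observation in $R_t\setminus R_s$. None of its other observations belongs to $R_s\cup R_t$. Number the wires in the temporal order of their first observations. Let $v\in\mathcal O^k$ list the values of the first observations, and let $v'$ list the values of the last ones.

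The test must recognize traces in which $v$ and $v'$ are equal or adjacent. It cannot store $v$, so it needs help from the policy.

A *joint* is a pair of observation edges on a wire with no observation edge between them. There are two kinds.

- In a *direct joint at $u$*, the two edges meet at the vertex $u$ of the wire. Both then belong to $R_u$. A wire has at most one direct joint at $u$.
- In an *indirect joint*, the two edges are connected by state edges forming an interval $[u,u']$ with $u<u'$. One of them belongs to $R_u$ and the other to $R_{u'}$.

Different indirect joints share no state edge. So each time is the left end of at most one such interval and the right end of at most one. Also, at most one interval spans any given transition.

An action consists of a tile, two *reports* from $\mathcal O$, and an *alarm*, which is a set of at most two wires. The tile matters only at $s$ and $t$. At each end of an indirect joint, one report is meant to state the value of that joint's observation at this end. Unused reports are ignored.

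The test accepts in each of three cases.

- **(T1)** Some report differs from the value it is meant to state.
- **(T2)** The alarm at some time $u$ contains a wire that has no direct joint at $u$ with unequal values.
- **(T3)** All observations off the wires are 0, the word $v$ is a name, and some wire $l$ satisfies all of the following.
  - No alarm contains a wire other than $l$.
  - The two reports agree at every indirect joint outside wire $l$.
  - Replacing the entry $v_l$ of $v$ by $v'_l$ gives the name of the same cell or of an adjacent cell.
  - The tile chosen at $s$, placed at the cell named $v$, *conflicts* with the tile chosen at $t$, placed at this second cell.

A conflict means that the first tile violates a border condition, or that the cells are equal and the tiles differ, or that the cells are adjacent and their common sides do not match.

For (T1) and (T2), the test guesses the place of the error and compares two values. For (T3), it guesses $l$ and runs the automaton of Claim 4(c). It stores $v_l$, $v'_l$, two tiles, and one report at a time. So the test is small.

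Suppose a tiling exists. At $s$ choose the tile of the cell named $v$, and at $t$ the tile of the cell named $v'$, choosing arbitrarily if the word is not a name. Report truthfully. At each time $u$, let the alarm list all wires whose direct joint at $u$ has unequal values, or two of them if there are more.

Then (T1) and (T2) never hold. If a wire other than $l$ has an unequal direct joint at $u$, then the alarm at $u$ contains a wire other than $l$. So the first two conditions on $l$ in (T3) force every wire other than $l$ to carry a constant value. The second cell in (T3) is then the cell named $v'$, and there is no conflict. The policy passes.

Conversely, suppose a policy passes. Let $g(v)$ be its tile at $s$ when the first observations spell $v$ and the rest of $R_s$ shows 0. Define $g'(v')$ in the same way at $t$.

Let $v,v'$ name equal or adjacent cells, and choose $l$ so that they agree outside position $l$. For each $j$, give all observations on wire $j$ the value $v_j$, except that the last one on wire $l$ gets $v'_l$. Set all remaining observations to 0. In the resulting trace, the tiles at $s$ and $t$ are $g(v)$ and $g'(v')$.

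Since (T1) and (T2) fail, the reports are true and no alarm contains a wire other than $l$. Since (T3) fails, $g(v)$ and $g'(v')$ do not conflict. Taking $v=v'$ shows that $g=g'$ on names and that $g$ meets the border conditions. Taking adjacent cells then shows that $g$ is a tiling. □

All these automata and tables can be written down in small time. Claims 3, 5 and 6 prove the theorem. ■

We can now show that Theorem 3.1 covers every class that it could be expected to cover.

**Theorem 4.3** *Assume that there is no constant $b$ with $\mathrm{NP}\subseteq\mathrm{SPACE}(n^b)$. Then, for every class $\mathcal C$ of recall patterns, $\mathrm{MDPP}(\mathcal C)$ is in* PSPACE *if and only if $\mathcal C$ has bounded width.*

**Proof** One direction is Theorem 3.1. For the other, suppose that $\mathcal C$ has unbounded width and that $\mathrm{MDPP}(\mathcal C)$ can be decided in space $O(n^a)$, with $a\ge 1$.

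Let $L\in\mathrm{NP}$. For some $m\ge 1$, a nondeterministic one-tape machine accepts $L$ in time $(n+2)^m$. By Theorem 4.1, some $R\in\mathcal C$ has a link or a hat puzzle of order $4m+5$. Fix this one pattern and apply Theorem 4.2 with $q=n+2$.

This reduces $L$ to $\mathrm{MDPP}(\mathcal C)$ in time $O(n^c)$. Hence $L\in\mathrm{SPACE}(n^{ac})$. The exponent does not depend on $L$, which contradicts the assumption. ■

**Theorem 4.4** *If $\mathcal C$ has polynomially growing width, then $\mathrm{MDPP}(\mathcal C)$ is* NEXP*-complete, even for MDPs with two observations.*

**Proof** For membership, guess the tables of a policy and evaluate (1) in exponential time.

For hardness, let $L\in\mathrm{NEXP}$ be accepted by a nondeterministic one-tape machine in time $2^{m(n)}$, where $m(n)\ge n$ is a polynomial. Put $m=m(n)$ and construct a pattern in $\mathcal C$ of width greater than $2(4m+4)^2$. Theorem 4.1 finds a link or a hat puzzle of order $4m+5$. Now apply Theorem 4.2 with $q=2$. ■

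## 5 Nonapproximability

The reductions of Section 4 attach large penalties to unlikely events. For forgetful patterns and for teams, rewards 0 and 1 suffice, and the gap in performance can be made almost as large as possible. The reason is that these patterns allow information to be copied forward in time.

A *relay of order $n$* consists of times $u_1<\dots<u_n<t$ and of $n$ *tracks*. Each track is a nonempty sequence of *hops*. A hop is a pair $(h,h')$ of times, called its start and its end. We require the following.

- **(R1)** $u_1,\dots,u_j\in R_{u_j}$ for every $j$, and $R_t$ contains no $u_j$.
- **(R2)** Every hop satisfies $u_n<h<h'\le t$, and the intervals $[h,h')$ of all hops are pairwise disjoint.
- **(R3)** In each track, the start of the first hop sees $u_1,\dots,u_n$. The start of each later hop sees the end of the preceding hop, and $t$ sees the end of the last hop.

Here "$h$ sees $i$" means $i\in R_h$.

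**Theorem 5.1** *Suppose that a pattern in $\mathcal C$, together with a relay of order $n$, can be constructed in time polynomial in $n$. Then for every $0<\varepsilon<1$ it is* NEXP*-hard to distinguish maximal performance 1 from maximal performance at most $\varepsilon$, even with two observations and rewards in $\{0,1\}$. Consequently $\mathrm{MDPP}(\mathcal C)$ is* NEXP*-complete, and no polynomial-time algorithm approximates the maximal performance within a constant factor.*

**Proof** We use two published results.

- Every language in NEXP has a polynomial-time verifier that makes a constant number of nonadaptive queries to a proof, with completeness 1 and soundness $1/2$ ([2, Theorem 11.8], based on [3, 4]).
- For a two-prover one-round game of value at most $1-\delta$, the value of the $j$-fold parallel repetition is at most $\lambda^j$. Here $\lambda<1$ depends only on $\delta$ and on the sizes of the answer sets [19].

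Let $L\in\mathrm{NEXP}$, and consider the usual game derived from its verifier. The first prover receives the verifier's coins and answers all queries. These answers must be accepted, and must agree on repeated queries. Further coins select one query, whose address goes to the second prover. The second prover must give the same answer to it as the first. On negative instances the value is bounded away from 1, so a constant number of parallel repetitions reduces it to $\varepsilon/2$.

We obtain a constant-size alphabet $\Gamma\supseteq\{0,1\}$ and, in polynomial time from an input $I$, a circuit $V$ with gates of fan-in two. After padding, it maps $\rho,\alpha,\rho'\in\{0,1\}^m$ to an acceptance bit, an address $y\in\{0,1\}^m$ and an answer in $\Gamma$. We may assume that all its outputs are outputs of gates.

Say that functions $\alpha(\cdot)$ and $g(\cdot)$ *succeed* on $\rho,\rho'$ if
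$$V(\rho,\alpha(\rho),\rho')=(1,y,g(y))\quad\text{for some }y.$$
If $I\in L$, some pair of functions always succeeds. Otherwise, every pair succeeds with probability at most $\varepsilon/2$ for uniform $\rho,\rho'$.

Let $V$ have $G$ gates, and take a relay of order $1+3m+3G$. The MDP has observations $\{0,1\}$ and actions $\Gamma$. Where a bit is expected, every nonzero action counts as 1. The time $u_1$ is not used. At the times $u_2,u_3,\dots$, the process does the following, one bit at a time.

1. It shows a random string $\rho$.
2. It reads a string $\alpha$ from the actions.
3. It shows a random string $\rho'$.
4. For each gate, it reads the alleged two inputs and the alleged output.

For each hop of a track $j\le m$, the bit chosen at its start is shown as the observation at its end. By (R2) the process stores only one such bit at a time. All other observations are 0.

The process makes three *local checks*, which need constant memory. Each triple must be consistent with its gate, the acceptance bit must be 1, and the action at time $t$ must equal the alleged answer.

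It also has to check a list of *equations* between bits of the trace. Each alleged gate input must equal the circuit input or alleged gate output that feeds it. Each bit chosen on track $j$ must equal the alleged output $y_j$. Write these equations as $\beta_i=\beta'_i$ for $i=1,\dots,E$, where $E\le H$.

Choose a prime $P>2H/\varepsilon$ of size $O(H/\varepsilon)$. In its first transition, the process draws a hidden uniform $\theta\in\mathbb F_P$. It then accumulates
$$\sum_{i=1}^E\theta^i(\beta_i-\beta'_i)\pmod P.$$
This is possible because each bit of the trace enters with a coefficient that depends only on $\theta$ and on the position of the bit.

The reward at time $t$ is 1 if the local checks succeed and this sum is 0. All other rewards are 0. The MDP has $O(HP^2)$ states and is constructed in polynomial time.

**Claim 7** *If $I\in L$, some policy has performance 1.*

Take functions $\alpha(\cdot)$ and $g(\cdot)$ that always succeed. By (R1), the policy can state $\alpha(\rho)$ and the true values of all gates. By (R3), it can compute $y_j$ at the start of track $j$, copy it from hop to hop, and answer $g(y)$ at time $t$. □

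**Claim 8** *If $I\notin L$, every policy has performance at most $\varepsilon$.*

Fix a policy. Its actions in step 2 define a function $\alpha(\rho)$. Let $g(y)$ be its action at time $t$ when every hop of track $j$ shows $y_j$, for all $j\le m$, and all other observations in $R_t$ are 0.

The observations never depend on $\theta$, so the trace is determined by $\rho$ and $\rho'$. If it violates an equation, then the accumulated sum is a nonzero polynomial in $\theta$ of degree at most $E$. It vanishes with probability less than $\varepsilon/2$.

If the trace satisfies all equations and all local checks, then $V(\rho,\alpha(\rho),\rho')=(1,y,a_t)$ for some $y$. The tracks carry $y$, and $R_t$ contains no $u_j$, so $a_t=g(y)$. The pair of functions therefore succeeds. This happens with probability at most $\varepsilon/2$. □

The two claims prove the hardness of the gap problem. For $\mathrm{MDPP}(\mathcal C)$, take $\varepsilon<1/2$ and subtract $1/2$ from the first reward. Membership in NEXP was shown in the proof of Theorem 4.4. Finally, for small enough $\varepsilon$, a constant-factor approximation would decide the gap problem. This is impossible in polynomial time, since $\mathrm P\ne\mathrm{NEXP}$. ■

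**Corollary 5.2** *The conclusions of Theorem 5.1 hold for every class of forgetful patterns with polynomially growing width. In particular, they hold for the class of windows.*

**Proof** A forgetful pattern has no hat puzzle of order 3. If $t_1<t_2<t_3$ were its times, the interval $e_{i_2}$ would contain $t_1$ and $t_3$ but not $t_2$. Theorem 4.1 therefore lets us construct a pattern with a link of order $2n+2$, say between $s<t$.

Let $C=R_s\cap R_t$. For $s\le h<t$, each path of the link has an edge containing both $h$ and $h+1$, and only one state edge contains both. Hence $|R_h\setminus C|\ge2n+1$ for all $h$ with $s\le h\le t$.

Let $u_1<\dots<u_{n+1}$ be the smallest elements of $R_s\setminus C$. Then (R1) holds. Call an observation *free* if it is neither in $C$ nor one of these $n+1$ elements. Each $R_h$ with $s\le h\le t$ has at least $n$ free elements.

We build the tracks backwards. At time $t$, give each track its own free element of $R_t$ as its *holder*. When we go from time $h+1$ to time $h\ge s$, every holder other than $h+1$ also belongs to $R_h$. If $h+1$ is a holder, put the hop $(h,h+1)$ at the front of its track. As its new holder, give this track a free element of $R_h$ that no other track holds.

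At time $s$, put the hop $(i-1,i)$ at the front of each track, where $i$ is its holder. We have $u_{n+1}<i\le s$. So $i-1>u_n$, and $i-1$ sees $u_1,\dots,u_n$. All hops have length one and distinct ends. Thus (R2) and (R3) hold.

For the window of length $\ell$ with $H=2\ell$, take $F=\{\ell,2\ell\}$. Then $K(F)=\emptyset$. For $i\in[\ell]$, the edges $e_i$, $\{i+\ell-1,i+\ell\}$ and $e_{i+\ell}$ connect $\ell$ to $2\ell$. These $\ell$ triples are disjoint, so the width is at least $\ell$. ■

Together with Theorem 3.2, the last corollary classifies all teams.

**Corollary 5.3** *The conclusions of Theorem 5.1 hold for every team with an infinite delay.*

**Proof** Let $d(j,j')=\infty$, and take a horizon of $2n+1$ rounds. Let $u_1,\dots,u_n$ be the first $n$ moves of agent $j$. For $l\in[n]$, let track $l$ be the single hop from move $n+l$ of agent $j$ to the next move of agent $j'$. Let $t$ be the end of the last of these hops.

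Each agent sees all of its own earlier observations, and $j'$ sees none of those of $j$. So this is a relay of order $n$. ■

## References

[1] A. Altabaa and Z. Yang. On the role of information structure in reinforcement learning for partially-observable sequential teams and games. arXiv:2403.00993, 2024.

[2] S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[4] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[5] D.S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

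[6] A. Condon. The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 3:292–305, 1993.

[7] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126:5–41, 2001.

[8] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.

[9] J. Goldsmith, C. Lusena, and M. Mundhenk. The complexity of deterministically observable finite-horizon Markov decision processes. University of Kentucky, December 1996.

[10] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[11] R.J. Lipton. Efficient checking of computations. In *7th Symposium on Theoretical Aspects of Computer Science*, pages 207–215, 1990.

[12] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14:83–103, 2001.

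[13] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 47(4):681–720, 2000.

[14] A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Transactions on Automatic Control*, 58(7):1644–1658, 2013.

[15] C.H. Papadimitriou and J.N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[16] J. Peralez, A. Delage, O. Buffet, and J.S. Dibangoye. Solving hierarchical information-sharing Dec-POMDPs: an extensive-form game approach. In *41st International Conference on Machine Learning*, 2024.

[17] G.L. Peterson and J.H. Reif. Multiple-person alternation. In *20th Symposium on Foundations of Computer Science*, pages 348–363, 1979.

[18] Z. Rabinovich, C.V. Goldman, and J.S. Rosenschein. The complexity of multiagent systems: the price of silence. In *2nd International Joint Conference on Autonomous Agents and Multiagent Systems*, 2003.

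[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[20] N. Robertson and P.D. Seymour. Graph minors XIII: the disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63:65–110, 1995.

[21] H.S. Witsenhausen. Separation of estimation and control for discrete time systems. *Proceedings of the IEEE*, 59(11):1557–1566, 1971.
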